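# Nested Unfoldings Generate the Collapsible Pushdown Hierarchy up to Bisimulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphs of higher-order pushdown systems arise from finite graphs by alternating unfoldings and interpretations. Hague, Murawski, Ong and Serre asked for a description of this kind for collapsible pushdown graphs. We give one that is exact up to bisimulation. It replaces the unfolding by a *nested unfolding*, which adds jump edges like those of nested pushdown trees. Starting from the one-node tree, $n$ nested unfoldings followed by a finite-state interpretation yield only $\varepsilon$-contractions of level $n$ collapsible pushdown graphs, and up to bisimulation they yield all of them. The ranked trees obtained by unfolding the deterministic graphs of this class are exactly the trees of order $n$ recursion schemes, safe or not.

We also prove a transfer theorem for arbitrary trees with jump edges: acceptance of a nested unfolding by an alternating parity automaton reduces effectively to acceptance of the original tree by another one. Finally, every graph in the new hierarchy has a decidable existential first-order theory. It follows that bisimulation cannot be replaced by isomorphism at any level $n\geq4$.

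## 1 Introduction

The hierarchy of higher-order pushdown systems has three descriptions. It is defined by machines with a stack of stacks. Its trees are those of safe recursion schemes [Knapik et al. 2002]. Its graphs are those obtained from finite graphs by alternating unfoldings with inverse rational mappings or with monadic second-order (MSO) interpretations [Caucal 2002; Carayol and Wöhrle 2003]. The third description explains why MSO is decidable on the hierarchy, since each step preserves decidability on arbitrary inputs [Courcelle and Walukiewicz 1998]. It also permits proofs by induction over one fixed operation.

For schemes that need not be safe, Ong [2006] proved the decidability of MSO, and Hague et al. [2008] found the corresponding machines, the *collapsible* pushdown systems. The collapse operation strictly increases the class of trees [Parys 2012a]. Hague et al. asked whether there is also a description in the style of Caucal, by transformations that lead from the trees of one level to the graphs of the next. Such transformations cannot preserve the decidability of MSO, which already fails for graphs of level 2. They should preserve the decidability of the modal $\mu$-calculus.

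The nested pushdown trees of Alur et al. [2006] show the same combination of properties. They are unfoldings of pushdown graphs in which a *jump edge* connects each push with the matching pops. Kartzow [2012] extended them to all levels in order to study the gap between the two pushdown hierarchies. He showed that their jump edges can be simulated by collapse operations one level higher.

In this paper we prove a converse. If jump edges are added at *every* unfolding step, they account for the collapse operations of all levels. We define classes $\mathcal T_n$ of nested trees and $\mathcal G_n$ of graphs by iterating a single construction, which mentions neither stacks nor types nor levels of links. The results are as follows.

1. Every graph in $\mathcal G_n$ is the $\varepsilon$-contraction of a level $n$ collapsible pushdown graph, and every such contraction is bisimilar to a graph in $\mathcal G_n$ (Theorem 3.5). For trees this gives an exact characterisation of order $n$ recursion schemes (Corollary 3.6).
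2. The construction preserves the decidability of acceptance by a class of alternating parity automata that move along tree edges and jump edges. This holds for arbitrary nested trees (Theorem 6.2). The decidability theorems of Ong and of Hague et al. follow by induction.
3. Existential first-order model checking is decidable on every $\mathcal G_n$ (Theorem 7.1). Consequently some collapsible pushdown graph of level 4 is isomorphic to no graph of our hierarchy.

Our answer to the question of Hague et al. thus has two qualifications. The intermediate trees carry jump edges, and the two graph classes agree up to bisimulation. If bisimulation quotients are admitted as well, every collapsible pushdown graph is obtained up to isomorphism (Corollary 5.3).

The closest earlier result is due to Broadbent [2012], who characterised the graphs of level 2 by prefix rewriting of nested words. Salvati and Walukiewicz [2013] proved that the evaluation of infinite $\lambda Y$-terms with finitely many variables and types is MSO-compatible. That operation treats all orders at once. Reductions by one level are known for games [Knapik et al. 2005; Broadbent et al. 2021; Parys 2021], but they preserve the winner and not the generated tree. Pointers in runs also occur in Ong's traversals, and automata on trees with pointers were studied by Stirling [2009] and by Tsukada and Ong [2014].

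**Outline.** Section 2 recalls collapsible pushdown systems. Section 3 defines the hierarchy and states the main theorem, whose two parts are proved in Sections 4 and 5. Section 6 contains the transfer theorem, and Section 7 treats existential first-order logic. Section 8 lists open problems.

## 2 Preliminaries and Basic Definitions

We write $\langle\rangle$ for the empty word and $\preceq$ for the prefix order.

### 2.1 Graphs

Graphs have a root and edge labels from a finite set $B$. A graph is *deterministic* if each vertex has at most one $b$-successor for each $b$. A *folding* is a map $h$ between graphs that preserves the root and maps the $b$-successors of each vertex $v$ onto the $b$-successors of $h(v)$. Every folding is a bisimulation. Bisimilar deterministic graphs have isomorphic unfoldings.

Consider a graph with labels in $B\cup\{\varepsilon\}$. Its *$\varepsilon$-contraction* has a $b$-edge from $u$ to $v$ if some path from $u$ to $v$ has its label in $\varepsilon^*b$. Only the vertices reachable from the root by these edges are kept.

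### 2.2 Collapsible Pushdown Systems

Fix $n\geq1$. A *stack alphabet* is a finite set $\Sigma\ni\bot$ with a *level* $l(\sigma)\in\{1,\dots,n\}$ for each symbol, where $l(\bot)=1$. Usually the level is a parameter of the push operation. Making it part of the symbol does not change the generated graphs.

An *entry* is a pair $(\sigma,m)\in\Sigma\times\mathbb N$, and $m$ is its *link*. A $1$-stack is a nonempty list of entries. A $(k+1)$-stack is a nonempty list $s_1:\dots:s_d$ of $k$-stacks. The length of such a list is its *width*. The initial $n$-stack $\bot_n$ has the single entry $(\bot,0)$. We write $s\cdot c$ for $s$ with the entry $c$ appended to its topmost $1$-stack. The operations on $n$-stacks are the identity and the following.

- $\mathrm{push}_\sigma$, for $\sigma\neq\bot$, yields $s\cdot(\sigma,m)$, where $m+1$ is the width of the topmost $l(\sigma)$-stack of the result.
- $\mathrm{clone}_k$, for $2\leq k\leq n$, duplicates the last element of the topmost $k$-stack.
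- $\mathrm{pop}_k$, for $1\leq k\leq n$, removes that element.
- $\mathrm{collapse}$ cuts the topmost $l(\sigma)$-stack down to its first $m$ elements, where $(\sigma,m)$ is the topmost entry.

An operation is undefined if it would produce an empty list. On a symbol of level 1, collapse agrees with $\mathrm{pop}_1$.

A *collapsible pushdown system of level $n$* ($n$-CPS) has finitely many states, an initial state $q_0$, and finitely many transitions $(q,\sigma,b,\mathrm{op},q')$ with $b\in B\cup\{\varepsilon\}$. Such a transition gives a $b$-edge from $(q,s)$ to $(q',\mathrm{op}(s))$ if the topmost symbol of $s$ is $\sigma$. The root is $(q_0,\bot_n)$. The system is *deterministic* if, for each $(q,\sigma)$, its transitions have distinct labels and an $\varepsilon$-transition excludes all others.

Let $\mathrm{CPG}_n$ be the class of $\varepsilon$-contractions of these graphs, up to isomorphism. Let $\mathrm{CPG}_0$ consist of the finite graphs whose vertices are all reachable.

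**Remark 2.1.** Some definitions allow rewriting the topmost symbol. This can be simulated by pushing a correction symbol, which is removed before a $\mathrm{pop}_1$, a collapse or a further rewrite. The simulation preserves determinism and changes the graph only up to bisimulation.

The following result is needed only to pass from systems to recursion schemes. Ranked trees are viewed as edge-labelled trees in the usual way.

**Theorem 2.2** ([Hague et al. 2008; Parys 2012b]). *For a ranked tree $t$, the following are equivalent: $t$ is generated by a recursion scheme of order at most $n$; $t$ is the unfolding of the $\varepsilon$-contracted graph of a deterministic $n$-CPS; $t$ is the unfolding of a deterministic graph in $\mathrm{CPG}_n$.*

## 3 The Nested Unfolding Hierarchy

**Definition 3.1.** A *nested tree* over a finite alphabet $A$ is a nonempty prefix-closed set $T\subseteq A^*$ with a partial function $J$ that maps nodes to proper prefixes of themselves. Let $\mathrm{top}(x)$ be the last letter of $x$, with $\mathrm{top}(\langle\rangle)=\bot$. The *moves* are the following partial functions on $T$:
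$$\mathsf{stay}(x)=x,\qquad \mathsf{down}_a(x)=xa,\qquad \mathsf{up}(xa)=x,\qquad \mathsf{jump}(x)=J(x).$$
The last two are *back moves*.

**Definition 3.2.** A *walker* $\mathcal W$ over $A$ has a finite set of states, an initial state $q_0$, and a finite set $\Delta$ of transitions. Each transition has a source $q$, a target $q'$, a move, a label in $B\cup\{\varepsilon\}$, and a *guard*, which is a subset of $(A\cup\{\bot\})^2$. It leads from $(q,x)$ to $(q',y)$ if its move takes $x$ to $y$ and its guard contains $(\mathrm{top}(x),\mathrm{top}(y))$.

- The graph $\mathcal W(T)$ is the $\varepsilon$-contraction of this configuration graph, with root $(q_0,\langle\rangle)$.
- The *nested unfolding* $\mathrm{NU}(\mathcal W,T)$ is the nested tree over $\Delta$ whose nodes are the runs from $(q_0,\langle\rangle)$. If the last move of a run $\rho$ is a back move, then $J(\rho)$ is the longest proper prefix of $\rho$ that ends in the same node of $T$. Otherwise $J(\rho)$ is undefined.

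A run *stays below* $z$ if $z$ is a prefix of every node it visits. We often use the following observation. A run can enter the subtree of $z$ only by a down move into $z$, and it can leave this subtree only by a back move to a proper prefix of $z$.

In particular, the prefix $J(\rho)$ exists. Between $J(\rho)$ and $\rho$, the run visits only proper extensions of its final node. Hence the jump edges along a branch of a nested unfolding never cross.

**Definition 3.3.** Let $\mathcal T_0$ consist of the one-node tree, over any alphabet. Set
$$\mathcal T_{n+1}=\{\mathrm{NU}(\mathcal W,T):T\in\mathcal T_n\},\qquad \mathcal G_n=\{\mathcal W(T):T\in\mathcal T_n\},$$
where $\mathcal W$ ranges over all walkers. A member of one of these classes is presented by the sequence of walkers that produces it.

**Example 3.4.** The graphs in $\mathcal G_0$ are finite. The trees in $\mathcal T_1$ are regular and have no jump edges. Among them is $A^*$, on which a walker is a pushdown system. The nested unfolding of a pushdown system is its nested pushdown tree, with $J$ the inverse of the jump relation. So the nested pushdown trees of level 1 belong to $\mathcal T_2$.

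**Theorem 3.5.** *The following hold effectively for every $n\geq0$.*

1. *$\mathcal G_n\subseteq\mathrm{CPG}_n$.*
2. *Every $G\in\mathrm{CPG}_n$ is the image of some $G'\in\mathcal G_n$ under a folding. If $G$ is generated by a deterministic system, then $G'$ is deterministic.*

The case $n=0$ is trivial. With Theorem 2.2 we obtain the following.

**Corollary 3.6.** *A ranked tree is generated by a recursion scheme of order at most $n$ if and only if it is the unfolding of a deterministic graph in $\mathcal G_n$.*

**Comparison with other hierarchies.** If jump moves are forbidden, the same proofs give Theorem 3.5 for systems without collapse. This is a form of the theorem of Caucal and of Carayol and Wöhrle. Informally, Kartzow's nested pushdown trees lie between the two versions, since they acquire jump edges only in the last unfolding.

### 3.1 Towards the Proof of the Main Theorem

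For part (1) we iterate Kartzow's representation of a run as a stack of configurations. The induction requires that arbitrary links can be stored at a node and recovered on returning to it.

For part (2) we represent a $(k+1)$-stack by a run that builds its topmost $k$-stack, with a mark $\#$ for each $\mathrm{clone}_{k+1}$. Then $\mathrm{pop}_{k+1}$ shortens the run to the point before its last mark. A collapse of level $k+1$ shortens it to the point before the last mark that precedes the *creation* of the topmost entry.

The difficulty is to find this moment, since the entry may have been copied many times. We associate with each entry the node at which it was created. A walker first extends the run until it revisits that node. It then follows jump edges through the earlier visits, until it reaches the down move that entered the node.

For example, let $l(a)=2$ and consider the operations $\mathrm{clone}_2,\mathrm{push}_a,\mathrm{clone}_2,\mathrm{push}_b,\mathrm{pop}_1$. They give the run $\#\,\mathsf{down}_a\,\#\,\mathsf{down}_b\,\mathsf{up}$. One jump and one up move lead to $\#\,\mathsf{down}_a$, the creation of $a$. Removing letters up to and including the preceding mark leaves the empty run. This represents $\bot_2$, the result of the collapse.

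## 4 From Nested Trees to Stacks

A *program* is a deterministic finite control that reads topmost symbols and applies stack operations. It computes a partial function on stacks.

Let $T$ be a nested tree over $A$. We use a stack alphabet that contains $A$ and a fresh *cell symbol* $\bar b$ for each $b\in A\cup\{\bot\}$. A *cell for $x$* is an entry with symbol $\overline{\mathrm{top}(x)}$ and an arbitrary link. A *decoration* of $x=a_1\dots a_d\in T$ is a word $\xi=c_1a_1\dots c_da_d$ in which $c_i$ is a cell for $a_1\dots a_{i-1}$.

**Definition 4.1.** A *level $n$ implementation* of $T$ consists of an $n$-stack $r(\xi)$ for each decoration $\xi$, and a level $n$ program $P_m$ for each move $m\neq\mathsf{stay}$. The programs never push a cell and never collapse on a cell, so the level of the cell symbols is left unspecified. We require $r(\langle\rangle)=\bot_n$ and, for each decoration $\xi=c_1a_1\dots c_da_d$ of a node $x$:

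- **(I1)** The topmost symbol of $r(\xi)$ is $\mathrm{top}(x)$.
- **(I2)** For each cell $c$ for $x$, the stack $P_{\mathsf{down}_a}(r(\xi)\cdot c)$ is defined if and only if $xa\in T$. It then equals $r(\xi ca)$.
- **(I3)** For a back move $m$, the stack $P_m(r(\xi))$ is defined if and only if $m(x)$ is. If $m(x)=a_1\dots a_j$, it equals $r(c_1a_1\dots c_ja_j)\cdot c_{j+1}$.

**Lemma 4.2.** *For $n\geq1$, every $T\in\mathcal T_n$ effectively has a level $n$ implementation.*

*Proof.* For $n=1$ there are no jump edges, and whether $xa\in T$ depends only on $\mathrm{top}(x)$ and $a$. Let $r(\xi)=\bot\xi$. The program $P_{\mathsf{down}_a}$ reads the symbol of the cell and pushes $a$ if this is allowed. The program $P_{\mathsf{up}}$ is $\mathrm{pop}_1$, and $P_{\mathsf{jump}}$ is nowhere defined.

Now let $T'=\mathrm{NU}(\mathcal W,T)$, where $T$ has a level $n$ implementation $r,(P_m)_m$. Give its cell symbols level $n+1$, and call them *old*. Add the transitions of $\mathcal W$ as fresh symbols of level 1, together with new cell symbols. The programs $P_m$ act on the topmost $n$-stack of an $(n+1)$-stack.

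Let $\rho=\delta_1\dots\delta_d\in T'$ visit the nodes $x_0,\dots,x_d$. For a node $y$ visited before time $i$, let $e(y,i)$ be the old cell for $y$ with link $j+1$, where $j<i$ is maximal with $x_j=y$. Let $\xi_i$ be the decoration of $x_i$ that uses $e(y,i)$ for each proper prefix $y$ of $x_i$. Put $u_0=\bot_n$ and, for $i\geq1$,
$$u_i=\begin{cases}r(\xi_i)\cdot e(x_i,i)\cdot\delta_i&\text{if $\delta_i$ has a back move,}\\ r(\xi_i)\cdot\delta_i&\text{otherwise.}\end{cases}$$
The link of $\delta_i$ is the one assigned by $\mathrm{push}_{\delta_i}$. For a decoration of $\rho$ by new cells, define
$$r'(c_1\delta_1\dots c_d\delta_d)=(u_0\cdot c_1):(u_1\cdot c_2):\dots:(u_{d-1}\cdot c_d):u_d.$$
Then (I1) holds.

Let $P'_{\mathsf{up}}=\mathrm{pop}_{n+1}$. The program $P'_{\mathsf{jump}}$ checks that the topmost symbol is a transition with a back move, and then applies $\mathrm{pop}_1$ and collapse. By the definition of $e(x_d,d)$, this leaves $(u_0\cdot c_1):\dots:(u_j\cdot c_{j+1})$, where $J(\rho)=\delta_1\dots\delta_j$. This proves (I3).

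The program $P'_{\mathsf{down}_\delta}$ starts with a new cell $c$ on top. From its symbol it learns $\delta_d$, or that $d=0$, and it checks the source of $\delta$. It applies $\mathrm{clone}_{n+1}$ and removes $c$, as well as $\delta_d$ and $e(x_d,d)$ if they are present. The stack now has width $d+2$, and its topmost $n$-stack is $r(\xi_d)$. The program continues according to the move of $\delta$.

- For $\mathsf{stay}$ it does nothing, as $\xi_{d+1}=\xi_d$.
- For $\mathsf{down}_a$ it pushes an old cell for $x_d$. This cell receives the link $d+1$, so it is $e(x_d,d+1)$. Running $P_{\mathsf{down}_a}$ gives $r(\xi_{d+1})$.
- For a back move $m$ it runs $P_m$, which gives $r(\xi_{d+1})\cdot e(x_{d+1},d+1)$.

This step blocks exactly if the move is undefined in $T$. The topmost symbols before and after it determine $\mathrm{top}(x_d)$ and $\mathrm{top}(x_{d+1})$. So the program can check the guard of $\delta$ and then push $\delta$. This proves (I2). No new cell is pushed or collapsed on. ∎

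*Proof of Theorem 3.5(1).* Take an implementation of $T\in\mathcal T_n$ and give its cell symbols level 1. Define $r_0(\langle\rangle)=\bot_n$ and
$$r_0(xa)=P_{\mathsf{down}_a}\bigl(\mathrm{push}_{\overline{\mathrm{top}(x)}}(r_0(x))\bigr).$$
By (I3), for a back move $m$, running $P_m$ and then $\mathrm{pop}_1$ takes $r_0(x)$ to $r_0(m(x))$. By (I1), the word $x$ can therefore be read off from $r_0(x)$, so $r_0$ is injective.

Given a walker $\mathcal W$, simulate the move and the guard of each transition by $\varepsilon$-transitions through fresh states. End the simulation with an identity transition that carries the original label. Then $(q,x)\mapsto(q,r_0(x))$ is an isomorphism from $\mathcal W(T)$ to the $\varepsilon$-contracted graph of this $n$-CPS. ∎

## 5 From Stacks to Nested Trees

Fix a stack alphabet $\Sigma$ for level $n$. For $k\leq n$ we allow all symbols of $\Sigma$ in $k$-stacks. A symbol of level greater than $k$ is pushed with link 0. Let $O_k$ consist of the following operations:

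- all $\mathrm{push}_\sigma$, and all $\mathrm{pop}_i$ with $i\leq k$;
- $\mathrm{test}_\sigma$, the identity restricted to stacks with topmost symbol $\sigma$;
- $\mathrm{clone}_i$ and $\mathrm{col}_i$ for $2\leq i\leq k$, where $\mathrm{col}_i$ is collapse restricted to topmost symbols of level $i$.

A *routine* is a walker with an entry state that has no incoming transitions and a different exit state that has no outgoing ones. An *execution* is a run from the entry state to the exit state. In a *stamped* stack, each entry also carries a node, its *stamp*. Stamps are copied together with their entries.

**Definition 5.1.** A *$k$-simulation* on a nested tree $T$ consists of a set $X\subseteq T$ containing the root, a stamped $k$-stack $s(x)$ for each $x\in X$, routines $R_o$ for $o\in O_k$, and one further routine $R_*$. We require that $s(\langle\rangle)$ is $\bot_k$ and, for all $x\in X$:

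- **(S1)** All stamps in $s(x)$ are prefixes of $x$.
- **(S2)** If $o$ is undefined on $s(x)$, then $R_o$ has no execution from $x$. Otherwise it has exactly one. This execution ends in some $y\in X$ with $s(y)=o(s(x))$, where a newly pushed entry receives the stamp $y$.
- **(S3)** In (S2), one of $x,y$ is a prefix of the other, and the execution stays below the shorter one. Each $R_{\mathrm{push}_\sigma}$ is a single transition with a down move.
- **(S4)** $R_*$ has exactly one execution from $x$. It ends in the stamp $z$ of the topmost entry of $s(x)$, and it stays below $z$.

**Proposition 5.2.** *For $1\leq k\leq n$, one can construct a $k$-simulation on some $T\in\mathcal T_k$.*

*Proof.* For $k=1$ take $X=T=(\Sigma\setminus\{\bot\})^*$. Let $s(x)=\bot x$, with each entry stamped by the corresponding prefix of $x$. Pushes are down moves, $\mathrm{pop}_1$ is $\mathsf{up}$, tests are guarded stay moves, and $R_*$ is $\mathsf{stay}$.

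Assume a $k$-simulation on $T$ is given. Form a walker $\mathcal D$ from the disjoint union of all its routines, including $R_*$, by merging all entry and exit states into one initial state. Add a loop $\#$ at this state with the move $\mathsf{stay}$. Let $T'=\mathrm{NU}(\mathcal D,T)$.

*The represented stacks.* A *history* is a word $w$ over $O_k\cup\{\mathrm{clone}_{k+1}\}$ that can be applied to $\bot_{k+1}$. The operations in $O_k$ act only on the topmost $k$-stack and ignore links of level $k+1$. After $\mathrm{clone}_{k+1}$, the topmost $k$-stack is the same as before.

By (S2), there is thus a unique run $[w]$ of $\mathcal D$ that executes $R_o$ for each letter $o\in O_k$ of $w$ and takes $\#$ for each $\mathrm{clone}_{k+1}$. It ends in a node $x_w\in X$. Apart from links of level $k+1$, the stack $s(x_w)$ is the topmost $k$-stack built by $w$. In it, an entry pushed by the last letter of a prefix $v$ of $w$ has the stamp $x_v$.

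The run $[w]$ determines $w$. Let $X'$ be the set of all runs $[w]$. Let $s'([w])$ be the stack built by $w$, where an entry pushed by the last letter of $v$ now has the stamp $[v]$, and bottom entries have the root as stamp. Then (S1) holds.

*Operations of level at most $k$.* For a routine $R$ of the given simulation, let $R^\downarrow$ be the routine on $T'$ with the same states in which each transition $\delta$ is replaced by one with move $\mathsf{down}_\delta$ and trivial guard. Its executions from $[w]$ correspond to those of $R$ from $x_w$. Put $R'_o=R_o^\downarrow$ for $o\in O_k$. This routine leads from $[w]$ to $[wo]$ by down moves, so (S2) and (S3) hold.

*Clone and pop.* The routine for $\mathrm{clone}_{k+1}$ is $\mathsf{down}_\#$. The routine for $\mathrm{pop}_{k+1}$ moves up until it has removed a letter $\#$. If $w$ contains no $\mathrm{clone}_{k+1}$, both the routine and the operation fail. Otherwise let $u$ be the part of $w$ before its last $\mathrm{clone}_{k+1}$. The routine ends in $[u]$ and stays below it, and $s'([u])=\mathrm{pop}_{k+1}(s'([w]))$.

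*Finding the stamp.* The routine $R'_*$ first executes $R_*^\downarrow$. It then repeats the following step, which depends on the last letter of the current node of $T'$:

- if this letter is a transition with move $\mathsf{stay}$, move up;
- if it is a transition with a back move, jump;
- if it is a transition with a down move, or the node is the root, exit.

We verify (S4). Suppose the topmost entry of $s'([w])$ stems from the push at the end of the prefix $v$ of $w$. For a bottom entry take $v=\langle\rangle$. Put $z=x_v$.

After any operation of a history, each entry of the topmost $k$-stack is either new or inherited from the previous topmost $k$-stack. Hence $s(x_u)$ contains an entry with stamp $z$ whenever $v\preceq u\preceq w$. By (S1), $z\preceq x_u$ for all these $u$. By (S3), the part of $[w]$ after $[v]$ stays below $z$.

Let $\pi$ be the extension of $[w]$ by the execution of $R_*$. By (S4), $\pi$ ends in $z$, and its part after $[v]$ also stays below $z$. The loop starts at $\pi$. Consider a run $\pi'$ with $[v]\prec\pi'\preceq\pi$ that ends in $z$. Its last move is not a down move, because such a move would start at the parent of $z$. In both remaining cases the loop passes to the longest proper prefix of $\pi'$ that ends in $z$. This prefix still extends $[v]$.

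The loop therefore reaches $[v]$ without leaving its subtree. By (S3), $[v]$ is empty or ends with a down move, so the loop exits there.

*Collapse.* The routine for $\mathrm{col}_{k+1}$ executes $R'_*$ and thereby reaches $[v]$. It checks that the last letter of $[v]$ is the transition $R_{\mathrm{push}_\sigma}$ for some $\sigma$ of level $k+1$. It then executes the routine for $\mathrm{pop}_{k+1}$.

The link $m$ of the topmost entry is the number of letters $\mathrm{clone}_{k+1}$ in $v$. If $m=0$, both the routine and the operation fail. Otherwise let $u$ be the part of $w$ before the $m$-th such letter. The stack $s'([u])$ has width $m$, and the rest of $w$ never changes its $m$ elements. So it is the result of the collapse. The routine ends in $[u]$ and stays below it, as required. ∎

*Proof of Theorem 3.5(2).* Given an $n$-CPS, take an $n$-simulation on some $T\in\mathcal T_n$. Replace each transition $(q,\sigma,b,\mathrm{op},q')$ by fresh $\varepsilon$-labelled copies of $R_{\mathrm{test}_\sigma}$ and $R_{\mathrm{op}}$, followed by a stay transition to $q'$ with label $b$. The identity needs no routine. Collapse is read as $\mathrm{pop}_1$ if $l(\sigma)=1$, and as $\mathrm{col}_{l(\sigma)}$ otherwise.

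For a state $q$ of the system and $x\in X$, let $h(q,x)$ be $(q,s(x))$ without its stamps. By (S2), the paths of the system from $h(q,x)$ correspond bijectively to the runs of the walker from $(q,x)$ that end in a state of the system. So $h$ is a folding of the $\varepsilon$-contractions. A deterministic system has at most one path labelled in $\varepsilon^*b$ from each configuration. In that case the graph of the walker is deterministic. ∎

**Corollary 5.3.** *Every $G\in\mathrm{CPG}_n$ is isomorphic to a graph obtained from a member of $\mathcal G_n$ by taking the quotient by bisimilarity, deleting the edges with certain labels, and keeping the reachable part.*

*Proof.* Let $n\geq1$. By duplicating states, we may assume that no $\varepsilon$-transition enters the initial state or the target of a non-$\varepsilon$-transition. From each of these states $q$, add an identity transition with a fresh label $q$ to a new state $e$. At $e$, add loops with distinct fresh labels for each $\mathrm{pop}_k$, for collapse, and for each test of the topmost symbol.

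The bisimulation class of $(e,s)$ determines $s$. Indeed, the pops and tests determine its shape and symbols. The link of an entry is determined by the shape of the stack after a collapse on that entry, and it is 0 if this collapse is undefined. So the vertices of $G$ are pairwise non-bisimilar in the extended graph. Apply Theorem 3.5(2) to that graph. For $n=0$, give each vertex a loop with its own label. ∎

## 6 Games on Nested Unfoldings

### 6.1 Automata and the Transfer Theorem

For a finite nonempty set $\Gamma$ of *colours*, let $T\times\Gamma$ be the nested tree of all words over $A\times\Gamma$ whose projection lies in $T$. A jump erases as many letters as it does in $T$.

**Definition 6.1.** An *automaton* $\mathcal A$ over $A$ consists of:

- a set $\Gamma$ of colours and a walker over $A\times\Gamma$ in which only stay transitions have nontrivial guards;
- a partition of its state set $Q$ between Eve and Adam, and a priority function $\Omega:Q\to P=\{0,\dots,p_{\max}\}$;
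- for each transition with a back move, a regular language over $A\times\Gamma$, its *filter*.

A transition with a back move is enabled only if the suffix it erases belongs to its filter. This defines a game on $Q\times(T\times\Gamma)$. A player who cannot move loses. Eve wins an infinite play if the greatest priority occurring infinitely often is even. Let $\mathrm{Win}_{\mathcal A}(x)$ be the set of states $q$ such that Eve wins from $(q,x)$. The automaton *accepts* $T$ if its initial state lies in $\mathrm{Win}_{\mathcal A}(\langle\rangle)$.

These games are determined [Emerson and Jutla 1991]. Two standard logics are covered.

First, every MSO sentence about $T$ with its prefix order and letters, but without $J$, is effectively equivalent to an automaton [Rabin 1969]. The absence of a child is tested by letting Adam try to move there.

Second, for a walker $\mathcal W$ and a $\mu$-calculus formula $\varphi$, the evaluation game of $\varphi$ on $\mathcal W(T)$ is given by an automaton on $T$. The player who resolves a modality simulates a run labelled in $\varepsilon^*b$, and loses if the run is never completed.

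**Theorem 6.2.** *Given a walker $\mathcal W$ over $A$ and an automaton $\mathcal A$ over its transition set $\Delta$, one can compute an automaton $\mathcal B$ over $A$ such that, for every nested tree $T$ over $A$,*
$$\mathcal A\text{ accepts }\mathrm{NU}(\mathcal W,T)\iff\mathcal B\text{ accepts }T.$$

Put $T'=\mathrm{NU}(\mathcal W,T)$. Taking one copy of each transition of $\mathcal W$ for each colour turns $T'$ into $T'\times\Gamma$. We may therefore assume that $\mathcal A$ has just one colour, which we omit. Let $G$ be the game of $\mathcal A$ on $T'$.

### 6.2 Elimination of Back Moves

We use the technique of Walukiewicz [2001] for pushdown games, in which Eve announces how the play may return. Let $\Lambda=\Delta\times2^{Q\times P}\times P$. The main positions of a new game $H$ are the triples $(q,k,w)\in Q\times P\times\Lambda^*$ such that the $\Delta$-projection $\rho$ of $w$ lies in $T'$. The owner of $q$ chooses a transition of $\mathcal A$ enabled at $(q,\rho)$, say with target $q'$. What happens next depends on its move.

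- After $\mathsf{stay}$, the next position is $(q',\max(k,\Omega(q')),w)$.
- After $\mathsf{down}_\delta$, Eve names a set $C\subseteq Q\times P$. Adam may *enter*, which leads to $(q',\Omega(q'),w(\delta,C,k))$. Alternatively he may *skip* with some $(p,i)\in C$. This leads through a position of priority $i$ to $(p,\max(k,i,\Omega(p)),w)$.
- A back move ends the play. If it erases the letters corresponding to the suffix $(\delta_1,C_1,k_1)\dots(\delta_r,C_r,k_r)$ of $w$, then Eve wins if and only if $(q',\max(k_2,\dots,k_r,k))\in C_1$.

A main position has priority $\Omega(q)$. All remaining positions have priority 0.

For $\rho\in T'$ define $w_\rho$ by $w_{\langle\rangle}=\langle\rangle$ and $w_{\rho\delta}=w_\rho\,(\delta,\mathrm{Win}_{\mathcal A}(\rho)\times P,0)$.

**Lemma 6.3.** *We have $q\in\mathrm{Win}_{\mathcal A}(\rho)$ if and only if Eve wins $H$ from $(q,\Omega(q),w_\rho)$.*

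*Proof.* Play $G$ from $(q,\rho)$, but stop on reaching a position $(p,\rho')$ with $\rho'\prec\rho$. Let Eve win there if and only if $p\in\mathrm{Win}_{\mathcal A}(\rho')$. By determinacy and prefix independence of the parity condition, this game $G_\rho$ has the same winner as $G$. A back move that erases a letter of $w_\rho$ is judged in $H$ exactly as in $G_\rho$.

An *excursion from $y$ with result $(p,i)$* is a path in $G$ that leaves the node $y$ by a down move, ends in $(p,y)$, and visits only proper extensions of $y$ in between. Here $i$ is the greatest priority of these inner positions. An *expansion* of a play of $H$ is a play of $G$ obtained by replacing each skip with $(p,i)$ by an excursion with that result which starts with the chosen transition.

An infinite play of $H$ and its expansions have the same winner. In an expansion, $k$ is the greatest priority seen since the current node was entered, and this value is saved at each down move. Hence a back move that erases only letters appended during the play completes an excursion with result $(q',\max(k_2,\dots,k_r,k))$.

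Suppose $\sigma$ is winning for Eve in $G_\rho$. In $H$ she maintains an expansion consistent with $\sigma$ and chooses her transitions accordingly. At a down move she names the results of all excursions that start with this move and continue the expansion consistently with $\sigma$. If Adam skips, she appends a suitable excursion. A back move either ends $G_\rho$ in her favour or completes one of the excursions considered when she named $C_1$. She also wins all infinite plays, so she wins $H$.

Conversely, suppose $\tau$ is winning for Eve in $H$. In $G_\rho$ she maintains a play of $H$, consistent with $\tau$, of which the current play is an expansion. At a down move she lets Adam enter. A back move to a proper prefix of $\rho$ is won by her. Any other back move completes an excursion, and its result $(p,i)$ lies in $C_1$ because $\tau$ is winning. She then cuts the play of $H$ back to the point where she named $C_1$, and lets Adam skip with $(p,i)$.

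Suppose the resulting play of $G_\rho$ is infinite. There are infinitely many times $t$ after which it stays below the node visited at time $t$: in any suffix of the play, take a node of minimal length. The play of $H$ maintained at such a time is a proper prefix of all those maintained later. These plays converge to an infinite play consistent with $\tau$, and the play of $G_\rho$ is an expansion of it. So Eve wins. ∎

### 6.3 Playing on the Original Tree

*Proof of Theorem 6.2.* Choose a morphism $\eta$ from $\Lambda^*$ to a finite monoid $M$ such that the image of a nonempty word $(\delta_1,C_1,k_1)\dots(\delta_r,C_r,k_r)$ determines $C_1$, the number $\max(0,k_2,\dots,k_r)$, and the filters of $\mathcal A$ containing $\delta_1\dots\delta_r$. This is possible because these are regular properties. The colours of $\mathcal B$ are the elements of $M$.

Suppose the run underlying $w\in\Lambda^*$ ends in the node $a_1\dots a_d$ of $T$. Factor $w=v_0v_1\dots v_d$ so that $v_0\dots v_i$ is the longest prefix ending in $a_1\dots a_i$. We represent $w$ by the node
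$$\hat x_w=(a_1,\eta(v_0))\dots(a_d,\eta(v_{d-1}))\in T\times M$$
and by a finite record $f_w$. The record holds $\eta(v_d)$, the last letter of $w$, and the $\eta$-image of the suffix that a jump in $T'$ would erase, where these exist.

When a letter $\lambda=(\delta,C,k)$ is appended, $\mathcal B$ updates this representation according to the move of $\delta$.

- For $\mathsf{stay}$, the last factor becomes $v_d\lambda$.
- For $\mathsf{down}_a$, it moves down by $(a,\eta(v_d))$. The new last factor is $\lambda$.
- For a back move, it makes the same move, say to the prefix of length $j$. This erases the colours $\eta(v_j),\dots,\eta(v_{d-1})$. It uses one transition for each possible pair $(\eta(v_j),\eta(v_{j+1}\dots v_{d-1}))$, with the matching filter, and so learns this pair. The suffix since the previous visit of the new node is $v=v_{j+1}\dots v_d\lambda$, and the new last factor is $v_jv$. Both images can be computed.

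Now $\mathcal B$ simulates the position $(q,k,w)$ of $H$ by $((q,k,f_w),\hat x_w)$. The record determines which stay and back transitions of $\mathcal A$ are enabled. Together with $k$, it determines the winner after a back move.

A transition with move $\mathsf{down}_\delta$ is enabled if $\delta$ has the right source, which the record shows, and can be carried out in $T$. To enforce the latter, the opponent of the player who chose the transition may demand that this player carry out the move and check the guard of $\delta$. The play then ends, and the choosing player wins exactly if this succeeds.

Auxiliary states get priority 0. Corresponding positions have the same winner, so Lemma 6.3 gives
$$q\in\mathrm{Win}_{\mathcal A}(\rho)\iff(q,\Omega(q),f_{w_\rho})\in\mathrm{Win}_{\mathcal B}(\hat x_{w_\rho}).\tag{1}$$
Taking $\rho=\langle\rangle$ proves the theorem. ∎

On the one-node tree, all these games are finite. Induction on $n$ gives the following.

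**Corollary 6.4.** *Acceptance is decidable on $\mathcal T_n$, uniformly in $n$. So are MSO without $J$ on $\mathcal T_n$ and the modal $\mu$-calculus on $\mathcal G_n$.*

With Theorems 2.2 and 3.5, this recovers the decidability theorems of Hague et al. [2008] and Ong [2006].

### 6.4 Marking Winning Regions

A *marking* of a nested tree $T$ over $A$ is a nested tree $\tilde T$ over some $\tilde A$, with a map $\tilde A\to A$ that induces an isomorphism $\tilde T\to T$. A function on $T$ is *visible* in the marking if its value depends only on $\mathrm{top}(\tilde x)$, where $\tilde x$ is the corresponding node. The next statement is the counterpart for $\mathcal T_n$ of logical reflection [Broadbent et al. 2010].

**Proposition 6.5.** *Given $T\in\mathcal T_n$ and an automaton $\mathcal A$ with colours $\Gamma$, one can compute a marking of $T\times\Gamma$ in $\mathcal T_n$ in which $\mathrm{Win}_{\mathcal A}$ is visible, together with its table of values.*

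*Proof.* For $n=0$, solve a finite game. For the induction step consider $T'=\mathrm{NU}(\mathcal W,T)$. Absorb the colours into $\mathcal W$ and take $\mathcal B$ as above. For each back move and each pair in $M^2$, add to $\mathcal B$ a state that is winning exactly where this move is defined and yields this pair. One filtered transition to a dead end of Adam suffices. By induction, $\mathrm{Win}_{\mathcal B}$ is visible in a marking $\tilde T$ of $T\times M$ that lies in the same class as $T$.

We construct a walker on $\tilde T$ which, after simulating a run $\rho$ of $\mathcal W$, is in state $f=f_{w_\rho}$ at the node corresponding to $\hat x_{w_\rho}$. Let $b$ be the top of this node. By (1), $f$ and $b$ determine $\mathrm{Win}_{\mathcal A}(\rho)$. For each $\delta$ they therefore determine the last letter of $w_{\rho\delta}$. Thanks to the added states, they also determine the next record $f'$.

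The transitions of the new walker are tuples $(f,b,\delta,b')$, with source $f$, target $f'$ and guard $\{(b,b')\}$. We include such a tuple if the source of $\delta$ fits $f$ and the projection of $(b,b')$ satisfies the guard of $\delta$. If $\delta$ has the move $\mathsf{down}_a$, we also require that $b'$ projects to $(a,\eta(v_d))$, and the new move is $\mathsf{down}_{b'}$. Otherwise the new move is that of $\delta$.

Each run of $\mathcal W$ lifts to exactly one run of the new walker. The jump functions agree, because in a nested unfolding they depend only on the lengths of the visited nodes. So the new nested unfolding is a marking of $T'$. By (1), $f'$ and $b'$ determine $\mathrm{Win}_{\mathcal A}(\rho\delta)$, and the value at the root is computable. ∎

## 7 Existential First-Order Model Checking

First-order formulas below may use equality, the edge relations and a constant for the root. Recall that first-order logic is undecidable on collapsible pushdown graphs from level 3 on [Broadbent 2014].

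**Theorem 7.1.** *It is decidable, given $n$, a graph $G\in\mathcal G_n$ and an existential first-order sentence $\varphi$, whether $G\models\varphi$.*

*Proof.* Let $G=\mathcal W(T)$. By a finite case distinction, fix the states of the quantified vertices. It remains to find their nodes $x_1,\dots,x_r$. Put $x_0=\langle\rangle$. For one suitable walker $\mathcal V$, each atomic formula has the form "$\mathcal V$ has a run from $(p,x_i)$ to $(p',x_j)$". So does the requirement that a configuration be a vertex of $G$. We reduce Boolean combinations of these statements to MSO on a tree in $\mathcal T_n$.

For $z\preceq y$, let $D(z,y)$ be the set of pairs $(p,p')$ such that some run from $(p,z)$ to $(p',y)$ stays below $z$.

*Loops.* An automaton started at $y$, with all letters coloured 0, can test whether $(p,p')\in D(y,y)$. Eve simulates $\mathcal V$ and uses colour 1 in down moves. The filters allow her to erase only letters of colour 1. She may stop and win in state $p'$ if the current node has no letter of colour 1 on top. She loses infinite plays.

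Apply Proposition 6.5 and keep only the letters of colour 0. This stays within $\mathcal T_n$, because it amounts to deleting transitions of the last walker. We obtain a marking of $T$ in which $D(y,y)$ is visible. The walker $\mathcal V$ can run on this marking by guessing the marked letter at each down move. So we may assume that $D(y,y)$ depends only on $\mathrm{top}(y)$.

*Descending runs.* Splitting a run at its last entry into the subtree of $ya$ gives
$$D(z,ya)=D(z,y)\circ E\circ D(ya,ya).$$
Here composition is read from left to right, and $E$ is the relation given by single transitions from $y$ to $ya$. Thus a finite automaton $F$ computes $D(z,y)$ from $\mathrm{top}(z)$ and the word between $z$ and $y$. Moreover, $D(z,y)=D(z,m)\circ D(m,y)$ for $z\preceq m\preceq y$.

*Arbitrary runs.* Let $m$ be the longest common prefix of $x$ and $y$. A run from $x$ to $y$ stays below the shortest node $z$ it visits, so $z\preceq m$. Splitting it at $z$ shows that there is a run from $(p,x)$ to $(p',y)$ if and only if, for some $p''$,
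$$\text{there is a run from }(p,x)\text{ to }(p'',m),\quad\text{and}\quad(p'',p')\in D(m,y).\tag{2}$$

The first condition in (2) can be tested by an automaton started at $x$, provided that the colours show which letters belong to $m$. Eve simulates $\mathcal V$, using a fresh colour in down moves. By means of filters, the automaton maintains the effect on $F$ of the part of $m$ erased so far. At the root, or when the top letter is an original letter of $m$, the current node is some $z\preceq m$ and the automaton knows $D(z,m)$. Eve may stop there in a state $p_1$, and she wins if $(p_1,p'')\in D(z,m)$. She loses infinite plays. Correctness follows again by splitting a run at its shortest node.

*Reduction to MSO.* Let $\Gamma$ consist of the subsets of $\{0,\dots,r\}$ and the fresh colour. Colour each $x_i$ by giving the last letter of each nonempty prefix $u$ the colour $\{j:u\preceq x_j\}$. The resulting tuples in $T\times\Gamma$ are MSO-definable. One requires that the colours describe the prefix relations, and that no two nodes of the tuple branch apart at letters with the same $A$-component.

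On $x_i$, the letters of the common prefix with $x_j$ are those whose colour contains $j$. Apply Proposition 6.5 to the disjoint union of the automata just constructed, for all $j,p,p''$. In the resulting marking, the first condition in (2) is visible at $x_i$, and the second is a regular condition on a path. The whole sentence is therefore expressible in MSO without $J$, and Corollary 6.4 decides it. ∎

The undecidability of existential model checking at level 4 is due to Broadbent [2014]. We need a single graph with this property. The following construction uses his idea of testing many equalities between links by one equality of stacks.

**Lemma 7.2.** *Some graph in $\mathrm{CPG}_4$ has an undecidable existential theory.*

*Proof.* Fix a two-counter machine for which halting from the counter values $(m,0)$ is undecidable [Minsky 1967]. Each instruction may test a counter for zero and changes at most one counter by one.

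Let $l(a)=2$, $c_0=\bot_2$ and $c_{i+1}=\mathrm{push}_a(\mathrm{clone}_2(c_i))$. Encode the counter values $(x,y)$ by $i=x+y+1$ and $j=x+1$. A *snapshot* is the $2$-stack $\mathrm{pop}_1^{\,i-j}(\mathrm{clone}_2(c_i))$ with one more symbol on top. This symbol is either "start" or the name of the instruction just executed. For a snapshot $s$ put
$$f_1(s)=\mathrm{pop}_2(s)=c_i,\qquad f_2(s)=\mathrm{collapse}(\mathrm{pop}_1(s))=c_{j-1}.$$
An instruction $I$ changes $i$ and $j$ by numbers $d_1(I),d_2(I)\in\{-1,0,1\}$.

From the root, a path labelled $g^m$ builds $c_m$. An edge labelled $h$ then turns this into the start snapshot $s_1$ for $(m,0)$ and guesses a $3$-stack $s_1:\dots:s_r$ of snapshots. Each further snapshot is made by applying $\mathrm{clone}_3$, popping down to $c_0$, and building anew. The system ensures that the instructions follow the control graph to the halting state and that all zero tests succeed. It can do so because, while building a snapshot, it can observe whether $j=1$ and whether $i=j$. It does not check the counter updates.

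From the resulting configuration there are edges $A_t$ and $B_t$ for $t=1,2$, all ending in the same state. Each repeats a step while the topmost $3$-stack is $s_1:\dots:s_k$ with $k\geq2$.

- The step of $A_t$ replaces $s_k$ by $f_t(s_k)$.
- The step of $B_t$ reads the instruction $I$ in $s_k$, applies $\mathrm{pop}_3$ and $\mathrm{clone}_3$, and computes $c_u=f_t(s_{k-1})$. It replaces $c_u$ by $c_{u+d_t(I)}$, and blocks if this index is negative.

Both steps end with $\mathrm{clone}_4$ and $\mathrm{pop}_3$. This leaves a record of the computed $2$-stack and exposes $s_1:\dots:s_{k-1}$.

So $A_t$ and $B_t$ have a common target exactly if the $t$-th of the two numbers $i,j$ is updated correctly at every step. The machine halts from $(m,0)$ if and only if a path labelled $g^mh$ leads from the root to a vertex where this holds for $t=1,2$. This is an existential sentence. ∎

**Corollary 7.3.** *Some graph in $\mathrm{CPG}_4$ is isomorphic to no graph in $\bigcup_n\mathcal G_n$. In particular, the inclusion in Theorem 3.5(1) is strict for all $n\geq4$.*

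## 8 Conclusion

Iterating one finite-state operation produces the collapsible pushdown hierarchy level by level, up to bisimulation. The operation differs from Caucal's by the jump edges that record returns to earlier nodes. It has a transfer theorem on arbitrary nested trees, and the resulting classes of trees are closed under marking by winning regions. Questions about unsafe recursion schemes can therefore be approached by induction over this one operation.

Two questions remain. We have not determined whether $\mathcal G_n$ and $\mathrm{CPG}_n$ agree up to isomorphism for $n=2$ and $n=3$. The characterisation of Broadbent [2012] suggests that they do for $n=2$. Also, jump moves can be allowed at some steps and forbidden at others. This gives intermediate classes between the two pushdown hierarchies, and it would be interesting to know which of them are distinct.

## References

- Alur, R., Chaudhuri, S., and Madhusudan, P. 2006. Languages of nested trees. *CAV*.
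- Broadbent, C. H. 2012. Prefix rewriting for nested-words and collapsible pushdown automata. *ICALP*.
- Broadbent, C. H. 2014. On first-order logic and CPDA graphs. *Theory Comput. Syst.* 55.
- Broadbent, C. H., Carayol, A., Hague, M., Murawski, A. S., Ong, C.-H. L., and Serre, O. 2021. Collapsible pushdown parity games. *ACM Trans. Comput. Log.* 22. arXiv:2010.06361.
- Broadbent, C. H., Carayol, A., Ong, C.-H. L., and Serre, O. 2010. Recursion schemes and logical reflection. *LICS*.
- Carayol, A. and Wöhrle, S. 2003. The Caucal hierarchy of infinite graphs in terms of logic and higher-order pushdown automata. *FSTTCS*.
- Caucal, D. 2002. On infinite terms having a decidable monadic theory. *MFCS*.
- Courcelle, B. and Walukiewicz, I. 1998. Monadic second-order logic, graph coverings and unfoldings of transition systems. *Ann. Pure Appl. Logic* 92.
- Emerson, E. A. and Jutla, C. S. 1991. Tree automata, mu-calculus and determinacy. *FOCS*.
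- Hague, M., Murawski, A. S., Ong, C.-H. L., and Serre, O. 2008. Collapsible pushdown automata and recursion schemes. *LICS*. Journal version: *ACM Trans. Comput. Log.* 18, 2017.
- Kartzow, A. 2012. First-order logic on higher-order nested pushdown trees. arXiv:1202.1980.
- Knapik, T., Niwiński, D., and Urzyczyn, P. 2002. Higher-order pushdown trees are easy. *FoSSaCS*.
- Knapik, T., Niwiński, D., Urzyczyn, P., and Walukiewicz, I. 2005. Unsafe grammars and panic automata. *ICALP*.
- Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Ong, C.-H. L. 2006. On model-checking trees generated by higher-order recursion schemes. *LICS*.
- Parys, P. 2012a. On the significance of the collapse operation. *LICS*.
- Parys, P. 2012b. Variants of collapsible pushdown systems. *CSL*.
- Parys, P. 2021. Higher-order model checking step by step. *ICALP*. arXiv:2105.01861.
- Rabin, M. O. 1969. Decidability of second-order theories and automata on infinite trees. *Trans. Amer. Math. Soc.* 141.
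- Salvati, S. and Walukiewicz, I. 2013. Evaluation is MSOL-compatible. *FSTTCS*.
- Stirling, C. 2009. Dependency tree automata. *FoSSaCS*.
- Tsukada, T. and Ong, C.-H. L. 2014. Compositional higher-order model checking via $\omega$-regular games over Böhm trees. *CSL-LICS*.
- Walukiewicz, I. 2001. Pushdown processes: games and model-checking. *Inf. Comput.* 164.
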